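# The Cost of Gradient Estimation with Hadamard Tests on Lattices: Optimal Bounds and a Finite-Time Blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of an ansatz $e^{iA(\vec a)}$ is a linear combination of Hadamard tests performed at its output. This gives an efficient estimator when the dynamical Lie algebra is small. We determine the worst-case cost of this approach when $A$ is only assumed to be local. For $n$ qubits on a $d$-dimensional lattice with parameters bounded by $t$, the optimal number of shots for error $\epsilon$ is
$$\exp\Theta\big(\log\tfrac1\epsilon+\min\{n,\ t^d+t^{d-1}\log\tfrac1\epsilon\}\big).$$
Unbiased estimation behaves differently. Its cost is independent of $n$ on a chain, and for small $t$ in every dimension. For the planar transverse-field Ising ansatz it becomes $e^{\Theta(n)}$ once $t$ exceeds a constant. The lower bounds hold for all adaptively chosen commuting Pauli measurements, including Clifford shadows. They follow from a real-time blow-up: a bounded, time-independent Ising Hamiltonian can give a single-qubit operator an exponentially large Pauli $\ell_1$ norm in constant time.

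## 1 Introduction

Heidari, Mozakka and Szpankowski [1] showed how to differentiate a parameterized quantum circuit $e^{iA(\vec a)}$ without modifying it. One performs Hadamard tests for Pauli strings on the output state and combines the results classically. The strings that occur lie in the dynamical Lie algebra (DLA) of the ansatz, so the method is efficient for models such as the transverse-field Ising chain. For an exponentially large DLA, they propose truncating a commutator series, or sampling its order at random to remove the bias. They do not bound the variance of the randomized estimator.

We ask whether geometric locality can replace the assumption of a small DLA. Suppose the Ising chain is replaced by a square lattice and the parameters stay bounded. By the Lieb–Robinson bound [3], a partial derivative depends only very weakly on distant qubits. One might therefore expect to sample the rare distant tests with small probability, and so obtain an unbiased estimator whose cost is independent of the system size.

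This expectation is correct on a chain and false in the plane. The tail outside the light cone has a tiny norm, but it can be spread over so many Pauli strings that every unbiased estimator has exponential cost. The same effect determines the optimal cost when a bias is allowed.

### 1.1 Summary of the Main Results

Our lower bounds combine many *cells*. A cell has side $\Theta(t)$ and spreads one operator over $e^{\Omega(t^d)}$ Pauli strings. We connect the cells by a tree of Ising chains and show that all of them can be activated with amplitude $e^{-O(t)}$ per cell, however far away they are. For $d\ge2$ the gain exceeds the loss.

The difficulty is interference in real time. We isolate one Taylor coefficient in which no cancellation occurs, and pass from it to a real coupling by a polynomial inequality. This gives:

- Matching bounds on the logarithm of the number of shots, in every dimension (Theorem 1).
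- A jump from $O(1)$ to $e^{\Theta(n)}$ in the cost of unbiased estimation for the planar Ising ansatz, and no such jump on a chain (Theorem 2).
- Operator stabilizer entropies that become extensive in constant time, at every Rényi order below one (Corollary 1).

### 1.2 Comparison With Related Methods

| Method | Ansatz modified | Shots for one derivative ($n$ large) |
|---|---|---|
| Stochastic parameter shift [2] | yes | $O(\epsilon^{-2})$ |
| Sampling the light-cone truncation [3] | no | $\exp O((t+\log\frac1\epsilon)^d)$ |
| Sampling the expansion of [4] | no | $\exp O(t^d+t^{d-1}\log\frac1\epsilon)$ |
| Lower bound, Theorem 1 | no | $\exp\Omega(t^d+t^{d-1}\log\frac1\epsilon)$ |

**Locality bounds.** Wild and Alhambra [5] simulate local observables at constant time with cost polynomial in $1/\epsilon$. McDonough, Yin, Lucas and Zhang [4] improve the exponent to $O(t^{d-1})$ using the irreducible paths of [6]. Our upper bounds adapt their method. They also argue that this exponent is optimal and give a protocol that they describe as likely to attain it. We prove that time-independent Hamiltonians attain it, both for the measurement cost and for the number of Pauli terms. We claim no lower bound on general classical simulation.

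**Operator growth.** Bouch [7] proved that planar dynamics can blow up in finite *imaginary* time, and Cao [8] proved the corresponding moment growth for the Ising model. We borrow Bouch's use of trees whose subtree sizes have a small product, and Cao's alternation of bonds and fields. Their estimates do not control the cancellations of real time. The operator stabilizer entropy was introduced in [9]. Related lower bounds for other quantities concern Rényi entanglement of ground states [10] and the Schmidt rank of propagators [11].

**Other measurements.** Our lower bounds cover Pauli and Clifford shadows [12]. They do not cover methods that interrupt the evolution [2] or apply general circuits to many copies [13]. They measure the price of using only Pauli measurements at the output.

## 2 Preliminaries and Model

**Notation.** The qubits are the sites of $\{0,\dots,L-1\}^d$, and $n=L^d$. We write $\|G\|$ for the operator norm and $G=\sum_P\hat G(P)P$ for the Pauli expansion. Put $\|G\|_{\ell_1}=\sum_P|\hat G(P)|$. If $G$ acts on $k$ qubits, Cauchy–Schwarz gives $\|G\|_{\ell_1}\le2^k\|G\|$.

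### 2.1 General Framework

The ansatz and the loss are
$$A=\sum_{\mathbf s\in\mathcal S}a_{\mathbf s}\sigma^{\mathbf s},\qquad |a_{\mathbf s}|\le t,\qquad \rho^{out}=e^{iA}\rho e^{-iA},\qquad \mathcal L=\operatorname{tr}(O\rho^{out}).$$
Here $\rho$ is unknown and $O$ is a known Pauli string.

The set $\mathcal S$ has *range* $R$ if each of its strings is supported in a cube with $R$ sites per side. Let $\mathcal S_R$ contain all such non-identity strings. For $d=2$, the Ising ansatz $\mathcal S_{\rm Is}$ consists of the fields $X_v$ and the nearest-neighbor bonds $Z_vZ_{v'}$. Implied constants depend only on $d$ and $R$.

### 2.2 Hadamard Tests and Output Estimators

The Hadamard test for a string $P$ uses one copy of $\rho^{out}$. It returns $\pm2$ with mean $D_P=i\operatorname{tr}(O[P,\rho^{out}])$. Put $\sigma^{\mathbf r}(\tau)=e^{i\tau A}\sigma^{\mathbf r}e^{-i\tau A}$. By Duhamel's formula, the expansion of [1] can be written as
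$$\frac{\partial\mathcal L}{\partial a_{\mathbf r}}=i\operatorname{tr}(O[G_{\mathbf r},\rho^{out}])=\sum_P\hat G_{\mathbf r}(P)D_P,\qquad G_{\mathbf r}=\int_0^1\sigma^{\mathbf r}(\tau)\,d\tau. \tag{1}$$

**Definition 1.** An *output estimator* knows $\vec a$, $O$ and $\mathbf r$, and has unlimited classical computation. For each copy of $\rho^{out}$, it chooses a commuting family of Pauli strings and measures it. The choice may depend on earlier copies and on private randomness. The number of copies may be random but is bounded.

A Hadamard test amounts to a coin toss and one Pauli measurement, so it is a special case. We consider two costs, each in the worst case over $\vec a$, $O$, $\mathbf r$ and $\rho$:

- $N_\epsilon(\mathcal S,t)$ is the least number of copies that gives error at most $\epsilon$ with probability $2/3$.
- $N_{\rm unb}(\mathcal S,t)$ is the infimum of (expected number of copies) $\times$ (variance), over estimators that are unbiased for every $\rho$.

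**Fact 1.** Let $\tilde G$ be Hermitian. Draw $P$ with probability proportional to the modulus of its coefficient in $\tilde G$, and run the test for $P$. Multiply the result by $\|\tilde G\|_{\ell_1}$ and by the sign of the coefficient. The output has modulus $2\|\tilde G\|_{\ell_1}$ and, by (1), bias at most $2\|G_{\mathbf r}-\tilde G\|$.

## 3 Gradient Estimation for Lattice Hamiltonians

**Theorem 1.** Fix $d\ge1$ and $R\ge4d+7$. If $t$, $L$ and $1/\epsilon$ exceed a constant, then
$$\log N_\epsilon(\mathcal S_R,t)=\Theta\Big(\log\tfrac1\epsilon+\min\big\{n,\ t^d+t^{d-1}\log\tfrac1\epsilon\big\}\Big).$$
The upper bound holds for every ansatz of bounded range.

**Theorem 2.** Let $\mathcal S$ have range $R$. There are constants $t_0,t_1,C>0$ with the following properties.

1. If $t\le t_0$, then $N_{\rm unb}(\mathcal S,t)\le16$.
2. If $d=1$, then $N_{\rm unb}(\mathcal S,t)\le e^{O(1+t)}$.
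3. If $t\ge t_1$ and $L$ is large, then $N_{\rm unb}(\mathcal S_{\rm Is},t)=e^{\Theta(n)}$. The same holds for $\mathcal S_R$ when $d\ge2$ and $R\ge4d+7$.
4. If in addition $\epsilon\le t^{-Ct}$, then $\log N_\epsilon(\mathcal S_{\rm Is},t)=\Omega\big(\min\{n,\frac{t}{\log t}\log\frac1\epsilon\}\big)$.

The upper bounds follow from Fact 1, Chebyshev's inequality, the bound $\|G_{\mathbf r}\|_{\ell_1}\le2^n$, and the next lemma, which is proved in Appendix A.1.

**Lemma 1.** Let $\mathcal S$ have range $R$.

(a) If $t\le t_0$, then $\|G_{\mathbf r}\|_{\ell_1}\le2$.

(b) If $d=1$, then $\|G_{\mathbf r}\|_{\ell_1}\le e^{O(1+t)}$.

(c) For $t\ge1$ and $\epsilon<1$, some Hermitian $\tilde G$ satisfies $\|G_{\mathbf r}-\tilde G\|\le\epsilon/4$ and $\|\tilde G\|_{\ell_1}\le\exp O(t^d+t^{d-1}\log\frac1\epsilon)$.

The lower bounds are proved in Section 6. They require an operator that overlaps $G_{\mathbf r}$ but is nearly invisible to commuting Pauli measurements.

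**Definition 2.** A *witness* is a traceless Hermitian unitary $W$ on a set $T$ of qubits, together with a computational basis state $\omega$ on the other qubits. We put
$$\langle W,G\rangle=2^{-|T|}\operatorname{tr}\big[(W\otimes\omega)G\big],\qquad \beta(W)=2^{|T|}\sum_P\hat W(P)^4 .$$

We have $|\langle W,G\rangle|\le\|G\|$, and $\beta$ is multiplicative under tensor products. Qubits that a construction does not mention are left out of $T$ and set to $|0\rangle$. The next lemma is a likelihood-ratio argument in the style of [14].

**Lemma 2.** Suppose a Pauli string $O$ on $T$ anticommutes with $W$, and let $\phi=\langle W,G_{\mathbf r}\rangle$. Then
$$N_{\rm unb}\ge\frac{4\phi^2}{\sqrt{\beta(W)}},\qquad\text{and}\qquad N_\epsilon\ge\frac1{3\sqrt{\beta(W)}}\quad\text{for }\epsilon<|\phi|.$$

*Proof.* The operator $W'=iOW$ is a traceless Hermitian unitary with $\beta(W')=\beta(W)=:\beta$. For $|\theta|\le1$, choose $\rho$ so that
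$$\rho^{out}=2^{-|T|}(I+\theta W')\otimes\omega .$$
Since $[W',O]=-2iW$, the derivative (1) equals $2\theta\phi$.

Consider the abelian group generated by independent members of a measured family. The outcome is a character of this group. Only elements that are diagonal outside $T$ can have nonzero expectation. They form a subgroup, and their restrictions to $T$ commute. The outcome can therefore be simulated by measuring these restrictions and extending the character uniformly at random.

We may thus assume that the estimator measures in the eigenbasis of a maximal commuting family $M$ of $2^{|T|}$ strings on $T$. An eigenvector $\varphi$ has likelihood ratio $1+\theta y$ relative to $\theta=0$, where $y=\langle\varphi|W'|\varphi\rangle$. Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_0y=0,\qquad \mathbb E_0y^2=\sum_{P\in M}\hat W'(P)^2\le\sqrt\beta .$$
These relations hold conditionally on the past. The whole record has likelihood ratio $\prod_{j\le N}(1+\theta y_j)$.

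If $\hat g$ is unbiased, differentiation at $\theta=0$ gives $2\phi=\mathbb E_0[\hat g\sum_jy_j]$. The $y_j$ are martingale differences, so $4\phi^2\le\operatorname{Var}_0(\hat g)\sqrt\beta\,\mathbb E_0N$.

An estimator with error $\epsilon<|\phi|$ distinguishes $\theta=0$ from $\theta=1$. The total variation distance is then at least $1/3$, and the $\chi^2$ divergence is at least $4/9$. Hence $(1+\sqrt\beta)^N\ge13/9$, which gives the second bound. ∎

## 4 Networks of Ising Chains

We use the state-transfer couplings of [15]. On a chain of $\ell$ qubits, put $b_k=\sqrt{k(2\ell-k)}$ and
$$H_\ell=\frac\pi4\Big(\sum_{j=1}^{\ell}b_{2j-1}X_j+\sum_{j=1}^{\ell-1}b_{2j}Z_jZ_{j+1}\Big).$$
The Majorana operators are $\gamma_{2j-1}=X_1\cdots X_{j-1}Z_j$ and $\gamma_{2j}=X_1\cdots X_{j-1}Y_j$. Write $Z_j(u)=e^{iuH_\ell}Z_je^{-iuH_\ell}$.

**Lemma 3.** (a) $Z_1(u)$ is a linear combination of the $\gamma_k$, in which $\gamma_{2\ell}$ has coefficient $\sin^{2\ell-1}(\pi u/2)$.

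(b) Let $\ell$ be odd, $j=(\ell+1)/2$ and $W_\ell=Z_j(\frac12)$. Then $\langle W_\ell,Z_j(u)\rangle=\cos^{\ell^2}\big(\frac\pi2(u-\frac12)\big)$.

(c) $\beta(W_\ell)\le e^{-\Omega(\ell)}$ for large odd $\ell$.

The proof is in Appendix A.2.

**Definition 3.** A *network* is a rooted tree whose vertices are disjoint sets of qubits of three kinds.

- A *knot* is one qubit with no Hamiltonian. The root $o$ is a knot.
- A *wire* is a chain with Hamiltonian $H_h$. Its parent and its only child are knots.
- A *load* has a Hamiltonian $H^{(c)}$, an entry qubit $w_c$ and a witness $W_c$. Its parent is a knot and it has no children. We put $g_c(u)=\langle W_c,e^{iuH^{(c)}}Z_{w_c}e^{-iuH^{(c)}}\rangle$.

Each edge of the tree carries a $ZZ$ bond. Bonds enter a wire at its first qubit, leave it at its last, and enter a load at $w_c$. Each knot $v$ carries the field $X_v$.

Let $H_0$ be the sum of the wire and load Hamiltonians, and let $V$ be the sum of these bonds and fields. The initial operator $\sigma$ is $Z_o$ or $X_o$. In the second case we omit $X_o$ from $V$.

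Let $m$ be the number of terms of $V$. We order them along the tree. The field on a knot follows the entering bond and precedes the leaving bonds. The bond leaving a wire follows the one entering it.

**Lemma 4.** There is a Pauli string $Q$, equal to $X$ or $Y$ on each qubit of the knots and wires, with the following property. For $W=Q\otimes\bigotimes_cW_c$ and $\tau\in[0,1]$, expand
$$\big\langle W,\ e^{i\tau(H_0+zV)}\sigma e^{-i\tau(H_0+zV)}\big\rangle=\sum_k\phi_k(\tau)z^k .$$
Then $|\phi_k(\tau)|\le(2m)^k/k!$. Up to a phase independent of $\tau$,
$$\phi_m(\tau)=2^m\int\prod_{\rm wires}\sin^{2h-1}\big(\tfrac\pi2(u_{\rm out}-u_{\rm in})\big)\prod_{{\rm loads}\ c}g_c(\tau-u_c)\,du. \tag{2}$$
The integral is over all order-preserving assignments of times in $[0,\tau]$ to the terms of $V$. The variables $u_{\rm in},u_{\rm out},u_c$ are the times of the corresponding bonds.

*Proof.* Use the Dyson series in $zV$. The bound on $\phi_k$ follows from $\|V\|\le m$.

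If a summand omits a bond, it is the identity beyond that bond, where the witness is traceless. If it omits a field $X_v$ of $V$, it commutes with $Z_v$, whereas $Q$ anticommutes with $Z_v$. In both cases it contributes zero. So at order $m$ every term occurs exactly once. A term applied before its predecessor commutes with the current operator, so only order-preserving assignments remain.

For such an assignment, the commutators act as follows.

- The field on $v$ turns $Z_v$ into $2X_vZ_v$.
- A bond from $v$ to a qubit $v'$ turns $X_vZ_v^b$ into $-2X_vZ_v^{b+1}Z_{v'}$, for either parity of $b$.
- The bond leaving a wire commutes with every $\gamma_k$ except $\gamma_{2h}$. It turns $\gamma_{2h}$ into $-2iX_1\cdots X_hZ_{v'}$, which commutes with $H_0$.

None of these factors depends on the order. The knots and wires therefore end in a fixed Pauli string $Q$ with a fixed phase. Lemma 3(a) gives the wire factors, and each load evolves freely for time $\tau-u_c$. ∎

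**Lemma 5.** Let $\phi(z)=\sum_k\phi_kz^k$ satisfy $|\phi_k|\le(2m)^k/k!$ and $|\phi_m|\ge e^{-\Lambda}$, where $m\ge1$ and $\Lambda\ge0$. Then $|\phi(z)|\ge e^{-O(\Lambda+m)}$ for some $z\in[-1,1]$.

*Proof.* Let $p$ be the Taylor polynomial of degree $K=\lceil\Lambda\rceil+60m$. On $[-1,1]$,
$$|\phi-p|\le\sum_{k>K}(2em/k)^k\le10^{-K}/9.$$
Bernstein's inequality [17] states that $|p|\le\varrho^K\max_{[-1,1]}|p|$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. For $\varrho=1+\sqrt2$, this ellipse contains the unit disc. Cauchy's estimate for $\phi_m$ now gives $\max_{[-1,1]}|p|\ge(e\varrho)^{-K}\ge7^{-K}$. Hence $\max_{[-1,1]}|\phi|\ge10^{-K}$. ∎

## 5 Cells and Their Amplification

Throughout this section, $h$ exceeds a large constant.

**Definition 4.** A *cell with loss $\Lambda$* consists of a Hamiltonian $H$ from the ansatz and a witness $W$, both on a cube of side $h$. The coefficients of $H$ are $O(h)$, and $\beta(W)\le e^{-\Omega(h^d)}$. For a corner $w$ of the cube, the function $g(u)=\langle W,e^{iuH}Z_we^{-iuH}\rangle$ satisfies $|g(1)|\ge e^{-\Lambda}$.

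### 5.1 An Ising Cell

**Lemma 6.** The ansatz $\mathcal S_{\rm Is}$ has cells with loss $O(h\log h)$.

*Proof.* Make the bottom row of $\{1,\dots,h\}^2$ a path of knots rooted at $w=(1,1)$. For each $j\le h/2$, take the path that descends column $2j-1$ from row $h$ to row 2, and then ascends column $2j$ from row 2 to row $h-1$. It has $\ell=2h-3$ sites, and its middle site is adjacent to the knot $(2j-1,1)$. Make it a load of that knot, entered at the middle site, with Hamiltonian $H_\ell$ and witness $W_\ell$.

Apply Lemma 4 with $\sigma=Z_w$ and $\tau=1$. By Lemma 3(b), the integrand of (2) is nonnegative. Restrict the $2h-1$ terms of the bottom row to $[0,\frac12]$, and the load bonds to $[\frac12,\frac12+\frac1\ell]$. Since $\cos^{\ell^2}(\frac{\pi}{2\ell})\ge\frac14$,
$$|\phi_m(1)|\ge\frac{2^{-(2h-1)}}{(2h-1)!}(4\ell)^{-h/2}=e^{-O(h\log h)}.$$
As $m=O(h)$, Lemma 5 supplies $z\in[-1,1]$ for which $H=H_0+zV$ has the required overlap. Lemma 3(c) gives $\beta(W)=2^h\beta(W_\ell)^{\lfloor h/2\rfloor}\le e^{-\Omega(h^2)}$. ∎

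### 5.2 A Cell With Constant Loss

The next cell runs a parity circuit on many parallel Feynman–Peres clocks [16]. Concentration keeps the clocks synchronized.

**Lemma 7.** For $d\ge1$ and $R\ge4d+7$, the ansatz $\mathcal S_R$ has cells with loss $O(1)$. Moreover, $\int_0^1g=\Omega(1)$, and $X_w$ anticommutes with $W$.

*Proof.* *The circuit.* Place data qubits, indexed by $\{0,\dots,k\}^d$, at spacing $2d+3$. Here $k=\lfloor(h-1)/(2d+3)\rfloor$, and $w$ has index $0$. The lines of stage $i=1,\dots,d$ are the sets $(0,\dots,0,*,x_{i+1},\dots,x_d)$. Stage by stage, apply along each line the $k$ CNOT gates that accumulate its parity at the end $x_i=0$.

Write these gates in the eigenbasis of $Z$ on $w$, and in that of $F=(X+Y+Z)/\sqrt3$ on the other data qubits. The resulting circuit $\mathcal C$ satisfies
$$\mathcal C^\dagger Z_w\mathcal C=Z_w\otimes F\otimes\cdots\otimes F=:W.$$
With $T$ the set of data qubits, $\beta(W)=3(2/3)^{|T|}$. Any subsequence of the gates conjugates $Z_w$ to a product of some of these factors. Its overlap with $W$ is therefore 0 or 1.

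*The clocks.* Give each line a clock with positions $0,\dots,K$, where $K=(2d+1)k$, encoded as one excitation among $K+1$ qubits. Put these qubits on the sites between the data qubits, so that the clock passes back and forth along its line $2d+1$ times. For a line of stage $i$, orient the clock so that pass $2i$ runs toward $x_i=0$. The steps $j$ with $(2i-1)k<j\le2ik$ carry the gates $U_j$ of that line. The other steps carry $U_j=I$. Let
$$H=\frac\pi2\sum_{\rm lines}\sum_{j=1}^K\sqrt{j(K+1-j)}\,\big(|01\rangle\langle10|_{j-1,j}\otimes U_j+{\rm h.c.}\big).$$
This Hamiltonian has range $4d+7$ and coefficients $O(h)$. Let $\omega$ put every clock at position 0.

Let $H_{\rm cl}$ be the same Hamiltonian with all gates removed. Each of its clocks is a rotating spin $K/2$. At time $u$, the positions are thus independent with law ${\rm Bin}(K,\sin^2(\pi u/2))$. Call a configuration $\mathbf j$ *good* if any two positions differ by less than $k$. By Hoeffding's inequality, bad configurations have probability $e^{-\Omega(k)}$, uniformly in $u$.

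*Comparison.* Let $\mathcal C_{\mathbf j}$ be the product, in circuit order, of the gates already passed in $\mathbf j$. Put $\mathcal U=\sum_{\mathbf j}|\mathbf j\rangle\langle\mathbf j|\otimes\mathcal C_{\mathbf j}$. Suppose a clock crosses a gate of stage $i$, in either direction, from a good configuration. Then all positions lie strictly between $(2i-2)k$ and $(2i+1)k$. So earlier stages are complete and later stages have not begun. Other lines of stage $i$ act on disjoint qubits.

It follows that $H\mathcal U-\mathcal UH_{\rm cl}$ vanishes on good configurations. Its norm is polynomial in $h$. By Duhamel's formula, $e^{-iuH}$ and $\mathcal Ue^{-iuH_{\rm cl}}$ differ by $o(1)$ on states with clocks in $\omega$, uniformly for $u\in[0,1]$. Therefore
$$g(u)=\mathbb E_{\mathbf j}\langle W,\mathcal C_{\mathbf j}^\dagger Z_w\mathcal C_{\mathbf j}\rangle+o(1)\ge-o(1).$$
If $\sin^2(\pi u/2)\ge1-\frac1{4d+2}$, all gates have been passed with probability $1-o(1)$, and $g(u)=1-o(1)$. This holds on an interval of constant length ending at $u=1$. ∎

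### 5.3 Activating All Cells

**Proposition 1.** Let $d\ge2$, and suppose that the ansatz, $\mathcal S_{\rm Is}$ or $\mathcal S_R$, has a cell with loss $\Lambda$. Let $B\ge2$ be a power of two with $B(h+1)\le L$. There are parameters of size $O(h)$ and a witness $W$, anticommuting with $Z_0$, such that for $\sigma^{\mathbf r}=X_0$,
$$|\langle W,G_{\mathbf r}\rangle|\ge e^{-C_1(h+\Lambda)B^d},\qquad\beta(W)\le e^{-c_1h^dB^d}.$$
Here $C_1,c_1>0$ are constants. The statement also holds with $\sigma^{\mathbf r}(1)$ in place of $G_{\mathbf r}$.

*Proof.* *The tree.* Let $\nu$ be the 2-adic valuation, with $\nu(0)=\log_2B$. For nonzero $x\in\{0,\dots,B-1\}^d$, let the parent of $x$ be $x-e_i$, where $i$ is the first index minimizing $\nu(x_i)$. Let $n_x$ be the size of the subtree rooted at $x$.

Call $\max_i\nu(x_i)$ the level of $x$. Since $d\ge2$, a coordinate other than the one changed attains this maximum. So the level never decreases from child to parent. If $x$ has level $k$, no path of its descendants reaches a coordinate that is a positive multiple of $2^{k+1}$. Hence $n_x\le2^{d(k+1)}$. At most $dB^d2^{-k}$ points have level $k$, and so
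$$\sum_x\log n_x=O(B^d). \tag{3}$$

*The network.* Put a knot at each site $(h+1)x$, and a wire on the $h$ sites between it and its parent. For each $x$ with $x_1$ odd, attach a further knot, called a *hub*, at $(h+1)x+(0,1,\dots,1)$. This site is unused, because every point with odd first coordinate has its parent in direction 1.

Attach two loads to each hub: a copy of the cell and its mirror image, both with Hamiltonian $2H$. They occupy the cubes $(h+1)x+\{1,\dots,h\}^d$ and $(h+1)(x-e_1)+\{1,\dots,h\}^d$, with their entry corners adjacent to the hub. All terms belong to the ansatz, and $m=O(B^d)$. Take $A=H_0+zV$ and the witness of Lemma 4. Since $d\ge2$,
$$\beta(W)\le2^{(h+2)B^d}e^{-\Omega(h^dB^d)}\le e^{-c_1h^dB^d}.$$

*Positivity.* In (2), first integrate over the two load bonds of each hub. If the field on the hub acts at time $u$, the result is
$$\Psi(\tau-u)^2,\qquad \Psi(v)=\int_0^vg(2v')\,dv'.$$
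The function $g$ is real, so the remaining integrand is nonnegative for every $\tau\in[0,1]$.

We have $|g|\le1$ and $|g'|\le\|[H,Z_w]\|=O(h)$. Thus $g(2v)$ has constant sign and modulus at least $e^{-\Lambda}/2$ on an interval of length $\Omega(e^{-\Lambda}/h)$ ending at $\frac12$. At one endpoint $v_0\in[\frac14,\frac12]$ of this interval, $|\Psi(v_0)|\ge2\xi$, where $\xi=\Omega(e^{-2\Lambda}/h)$. Hence $|\Psi|\ge\xi$ on $[v_0-\xi,v_0]$.

*A schedule.* For $x\ne0$, put $\delta_x=1/(8n_x^2)$. Let $\tau_x$ be the sum of $\delta_y$ over the non-root points $y$ on the path from the root to $x$, including $x$. Subtree sizes strictly decrease along this path, so $\tau_x\le\pi^2/48<\frac14$.

Divide $[\tau_x-\delta_x,\tau_x]$ into quarters. Restrict the bond entering the wire of $x$ to the first quarter, the bond leaving it to the third, and the field on $x$ to the fourth. As $\sin(\pi u/2)\ge u$ on $[0,1]$, these three variables contribute at least $(\delta_x/4)^{2h+2}$.

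Now let $\tau\ge\frac78$. Restrict the bond entering each hub to $[\frac14,\frac38]$, and its field to $[\tau-v_0,\tau-v_0+\xi]$. All these restrictions respect the order. By (3),
$$|\phi_m(\tau)|\ge(\xi^3/8)^{B^d/2}\prod_{x\ne0}(\delta_x/4)^{2h+2}\ge e^{-O((h+\Lambda)B^d)}.$$
By positivity, $\int_0^1\phi_m(\tau)\,d\tau$ obeys the same bound up to a factor $\frac18$. Lemma 5, applied to the time average or to $\tau=1$, gives the required $z\in[-1,1]$. ∎

## 6 Proof of the Lower Bounds

**Unbiased estimation.** Lemma 2 with $O=Z_0$ and Proposition 1 give
$$\log N_{\rm unb}\ge B^d\big(\tfrac{c_1}2h^d-2C_1(h+\Lambda)\big).$$
For both cells, $h+\Lambda=o(h^d)$ when $d\ge2$. Fix a constant $h$ for which the bracket is at least 1, and let $t_1$ bound the parameters. Take the largest admissible $B$. Then $B^d=\Omega(n)$, which proves Theorem 2(3).

**Estimation with error $\epsilon$.** Put $h=\lfloor c\min\{t,L\}\rfloor$, with $c$ so small that the parameters are at most $t$ and $2(h+1)\le L$. For $d\ge2$, consider powers of two $B\ge2$ satisfying
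$$B(h+1)\le L,\qquad C_1(h+\Lambda)B^d<\log\tfrac1\epsilon .$$
If one exists, take the largest. Lemma 2 and Proposition 1 give
$$\log N_\epsilon=\Omega(h^dB^d)=\Omega\Big(\min\Big\{n,\ \frac{h^d}{h+\Lambda}\log\frac1\epsilon\Big\}\Big). \tag{4}$$
If $L\ge t$, then $h=\Theta(t)$. If $L<t$, then already $h^dB^d=\Omega(n)$.

For the Ising cell, the assumption $\epsilon\le t^{-Ct}$ makes $B=2$ admissible. So (4) proves Theorem 2(4).

For $\mathcal S_R$, first use a single cell from Lemma 7, with $\sigma^{\mathbf r}=Z_w$ and $O=X_w$. Lemma 2 gives $\log N_\epsilon=\Omega(\min\{n,t^d\})$ for every $d\ge1$ and all $\epsilon$ below a constant. If $d\ge2$ and $B=2$ is admissible, (4) adds the bound $\Omega(\min\{n,t^{d-1}\log\frac1\epsilon\})$. If it is not admissible, then $\log\frac1\epsilon=O(t)$ and the single cell suffices.

Finally, take $\vec a=0$, $\sigma^{\mathbf r}=X_0$ and $O=Z_0$. The task then contains estimating the bias of a coin, so $N_\epsilon=\Omega(\epsilon^{-2})$. Together these bounds prove Theorem 1, including the case $d=1$. ∎

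## 7 Extension to Operator Growth

For a Hermitian unitary $G$, the operator stabilizer entropy of order $\alpha$ is the Rényi entropy of the distribution $\hat G(P)^2$ [9]. For a local operator evolved by a local circuit, it is at most proportional to the volume of the light cone, at every order. For Hamiltonians this fails at every order below one.

**Corollary 1.** (a) For each $\alpha<1$ there is a time $t_\alpha$ with the following property. For all large $L$, some planar Ising Hamiltonian $H$ with coefficients in $[-1,1]$ gives $e^{it_\alpha H}X_0e^{-it_\alpha H}$ an order-$\alpha$ entropy of $\Omega_\alpha(n)$. For $\alpha=\frac12$, its Pauli $\ell_1$ norm is $e^{\Omega(n)}$.

(b) In the setting of Theorem 1 with $d\ge2$, there are parameters and a single-qubit $\sigma^{\mathbf r}$ such that every operator within $\epsilon$ of $\sigma^{\mathbf r}(1)$ has $\exp\Omega(\min\{n,t^d+t^{d-1}\log\frac1\epsilon\})$ Pauli terms.

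*Proof.* Let $G=\sigma^{\mathbf r}(1)$ and $\phi=\langle W,G\rangle$. We have $\sum_P\hat W(P)^2=1$ and $|\hat W(P)|\le\beta^{1/4}$.

(a) Rényi entropies decrease with the order, so assume $\alpha\ge\frac12$. In the Ising construction $G$ is supported in $T$, and hence $\phi=\sum_P\hat W(P)\hat G(P)$. Hölder's inequality gives
$$\Big(\sum_P|\hat G(P)|^{2\alpha}\Big)^{1/(2\alpha)}\ge|\phi|\,\beta^{-(1/\alpha-1)/4}.$$
By Proposition 1, this is $e^{\Omega_\alpha(n)}$ for a large constant $h$ depending on $\alpha$ and the largest $B$. Write $A=t_\alpha H$.

(b) Use the constructions of Section 6 with $2\epsilon$ in place of $\epsilon$. An approximation $\tilde G$ with $M$ terms has $\|\tilde G\|_{\ell_1}\le2\sqrt M$. Thus $|\phi|/2\le|\langle W,\tilde G\rangle|\le2\sqrt M\beta^{1/4}$. The claim follows because $\log(1/|\phi|)=o(\log(1/\beta))$ as $h\to\infty$. ∎

## 8 Concluding Remarks

Locality can replace a small DLA if a bias is tolerated. The cost is then polynomial in $1/\epsilon$, with optimal exponent $\Theta(t^{d-1})$. For unbiased estimation, locality suffices on a chain and fails in every higher dimension.

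The lower bounds concern worst-case parameters. The constants are large, and the coupling $z$ is shown to exist but is not computed. For the Ising ansatz, a factor $\log t$ remains between our upper and lower exponents. We do not know whether the blow-up occurs for uniform or random couplings.

## A Technical Lemmas and Proofs

### A.1 Proof of Lemma 1

Call two elements of $\mathcal S$ *neighbors* if they anticommute. Each has at most $\Delta=O(1)$ neighbors. With $\Gamma_{\mathbf s}=ia_{\mathbf s}[\sigma^{\mathbf s},\cdot\,]$,
$$\sigma^{\mathbf r}(\tau)=\sum_K\frac{\tau^K}{K!}\sum_{\mathbf s_1,\dots,\mathbf s_K}\Gamma_{\mathbf s_K}\cdots\Gamma_{\mathbf s_1}\sigma^{\mathbf r}.$$
Put $\mathbf s_0=\mathbf r$. A word contributes only if it is *connected*, meaning that each later letter is a neighbor of an earlier one. There are at most $\Delta^KK!$ connected words of length $K$. Hence $\|G_{\mathbf r}\|_{\ell_1}\le\sum_K(2t\Delta)^K$, which proves (a) with $t_0=1/(4\Delta)$.

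For (b) and (c) we follow the resummation of [4, 6]. Tile the lattice with boxes of side $2R\lambda$, where $\lambda=\lceil C_0(1+t)\rceil$. Assign each letter to the box containing a fixed site of its support.

In a connected word, the *parent* of a letter other than $\mathbf r$ is its neighbor that appears earliest. Take the first letter in each visited box, together with all its ancestors. List these letters in order of first appearance as $e=(e_0=\mathbf r,e_1,\dots,e_k)$, and call this list the *skeleton*. Given a skeleton $e$, a connected word has skeleton $e$ exactly when:

1. the letters $e_1,\dots,e_k$ first appear in this order;
2. no letter of a box appears before the first member of $e$ in that box, and boxes with no member are never visited;
3. for $j\ge1$, no neighbor of $e_j$ appears before the first member of $e$ that neighbors $e_j$.

Equivalently, the word is $w_0e_1w_1\cdots e_kw_k$, where the displayed letters are first appearances and each $w_j$ is any word over an alphabet $\mathcal S_j$ determined by $e$. Disconnected words contribute zero and may be included. With $\Gamma^{(j)}=\sum_{\mathbf s\in\mathcal S_j}\Gamma_{\mathbf s}$, the sum over these words is
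$$\int_{u_j\ge0,\ \sum u_j=\tau}e^{u_k\Gamma^{(k)}}\Gamma_{e_k}\cdots\Gamma_{e_1}e^{u_0\Gamma^{(0)}}\sigma^{\mathbf r}\,du_1\cdots du_k .$$
This operator is Hermitian and has norm at most $(2t)^k/k!$. If $e$ visits $q$ boxes, it acts on at most $q(4R\lambda)^d$ qubits.

The parent relation makes $e$ a tree with at most $q$ leaves. Each new member attaches to a current leaf or, fewer than $q$ times, to an inner vertex. The number of skeletons with given $q$ and $k$ is therefore at most
$$\sum_{b<q}\binom kb\Delta^kq^{k-b}k^b\le(2\mathrm e\Delta q)^k .$$
Let $\kappa_q$ be the sum of the norms over all skeletons visiting $q$ boxes. Then
$$\kappa_q\le\sum_k(4\mathrm e\Delta qt)^k/k!=\mathrm e^{O(qt)}.$$

A walk around the tree has $2k$ steps, and any $\lambda$ consecutive steps meet at most $2^d$ boxes. So $q\le2^d(2k/\lambda+1)$. For $q\ge2^{d+1}$ this forces $k\ge q\lambda/2^{d+2}$. The $k$th summand is then at most $(2^{d+4}\mathrm e^2\Delta t/\lambda)^k$. Taking $C_0$ large gives
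$$\kappa_q\le2^{-5Rq\lambda}\qquad(q\ge2^{d+1}).$$

These estimates are uniform in $\tau\in[0,1]$. The part of $G_{\mathbf r}$ that visits $q$ boxes thus has Pauli $\ell_1$ norm at most $2^{q(4R\lambda)^d}\sup_\tau\kappa_q$. For $d=1$, summing over all $q$ proves (b). For (c), keep the parts with $q\le2^{d+1}+\lceil\lambda^{-1}\log_2(4/\epsilon)\rceil$. ∎

### A.2 Proof of Lemma 3

We have $H_\ell=\frac\pi4\sum_kb_k\,i\gamma_k\gamma_{k+1}$. Define $J_-e_k=b_ke_{k+1}$ and $J_+=J_-^{T}$ on $\mathbb R^{2\ell}$. These matrices generate the irreducible representation of $\mathfrak{sl}_2$ in which $e_k$ has weight $2\ell+1-2k$. The Majorana operators evolve by the rotation
$$M(u)=\exp\big(\tfrac{\pi u}2(J_--J_+)\big).$$

The representation of highest weight $p$ is the $p$th symmetric power of $\mathbb R^2$. In it, this rotation has highest-to-lowest matrix element $\sin^p(\pi u/2)$ and highest-to-highest element $\cos^p(\pi u/2)$. Since $Z_1=\gamma_1$, this proves (a).

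The middle operator $Z_j$ equals $\gamma_1\cdots\gamma_\ell$ up to a phase. It evolves as $e_1\wedge\dots\wedge e_\ell$, which is a highest-weight vector of weight $\ell^2$. This proves (b).

For (c), the squared Pauli coefficients of $W_\ell$ are the squared minors $\mu(S)=\det\big(M(\frac12)_{S,[\ell]}\big)^2$, where $S\subset[2\ell]$ and $|S|=\ell$. The rotation $M(\frac12)$ conjugates the weight operator to $J=J_++J_-$. Therefore
$$\mu(S)=2^{-\ell}\det(I+\Sigma_{S,S}),\qquad\Sigma=\operatorname{sgn}J .$$
Conjugation by ${\rm diag}((-1)^k)$ negates $\Sigma$, so its diagonal is zero. Hadamard's inequality gives $\mu(S)\le2^{-\ell}$.

As $\min\{k,2\ell-k\}\to\infty$, we have $(J^2)_{kk}=(2+o(1))b_k^2$ and $(J^4)_{kk}=(6+o(1))b_k^4$. Hölder's inequality for the spectral measure of $e_k$ gives
$$b_{k-1}\Sigma_{k-1,k}+b_k\Sigma_{k,k+1}=|J|_{kk}\ge\frac{(J^2)_{kk}^{3/2}}{(J^4)_{kk}^{1/2}}=\Big(\frac2{\sqrt3}-o(1)\Big)b_k .$$
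Since $|\Sigma_{k-1,k}|\le1$, it follows that $\Sigma_{k,k+1}\ge\frac1{10}$ for all but $O(1)$ values of $k$.

Suppose $S$ contains more than $\ell/20$ pairs $\{k,k+1\}$. Then it contains $\ell/40-O(1)$ disjoint pairs with $\Sigma_{k,k+1}\ge\frac1{10}$. By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Thus $2^\ell\mu(S)\le0.99^{\ell/40-O(1)}$.

Counting by runs, the number of remaining sets is $\sum_{i\le\ell/20}\binom{\ell-1}{i}\binom{\ell+1}{i+1}$, which is at most $2^{0.6\ell}$ for large $\ell$. Hence
$$\beta(W_\ell)=2^\ell\sum_S\mu(S)^2\le0.99^{\ell/40-O(1)}+2^{-0.4\ell}=e^{-\Omega(\ell)}. \qquad ∎$$
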